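# Distributed Equilibrium Computation for the Hierarchical Fog-Cloud Offloading Game: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the offloading game of Shah-Mansouri and Wong, $N$ Internet of Things (IoT) users compete for fog nodes that share their processors equally. If the normalized costs of local execution are at most $C$, better responses lead from local execution to an $\epsilon$-Nash equilibrium in $O(NC/\epsilon)$ steps. We replace the factor $N$ by a polylogarithm. Our randomized protocol finds a pure $\epsilon$-Nash equilibrium with probability at least $1-1/N$ in $O((C/\epsilon)\log^3N)$ synchronous rounds, on every network. Users exchange messages, of unrestricted size, only with adjacent fog nodes. Every such protocol needs $\Omega(\min\{N,C/\epsilon\})$ rounds in the worst case. We also show that the known step bound for better responses is tight up to a constant factor: from some initial profiles, no order of updates does better. Finally, we determine the exact worst-case price of anarchy in terms of the ratio $\kappa$ between the largest and smallest delay weights. It is $\sqrt\kappa/2+O(1)$.**

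***Index Terms*—Computation offloading, distributed algorithms, fog computing, potential games, price of anarchy.**

## I. Introduction

### A. Background and Related Work

Fog nodes let IoT devices run demanding tasks nearby, but each offloaded task slows the others on its node. Shah-Mansouri and Wong [1] modeled this conflict as a weighted potential game. They bounded its price of anarchy (PoA) by instance-dependent quantities, such as the number of users at a fog node. Their main algorithmic result [1, Theorem 3] is that users who consult only adjacent fog nodes reach an $\epsilon$-Nash equilibrium in $O(N/\epsilon)$ better responses, with costs treated as bounded.

Equal processor sharing also appears in scheduling games. Cohen, Dürr and Thang [2] gave an exact potential. Cole et al. [3] proved that the PoA for total completion time is $5/2$. The potential is the objective of a scheduling problem that reduces to bipartite matching [4], [5]. Known results therefore allow a coordinator who sees the entire network to compute an exact Nash equilibrium (NE). We study what is possible without one.

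The closest distributed result we know is due to Balliu et al. [6]. They solve local potential problems in polylogarithmically many rounds on graphs of bounded degree. Their method repeatedly optimizes inside random clusters [7] while raising the improvement required per changed vertex. We adopt this plan. Our version accumulates switching surcharges, so that a global optimality gap contracts in every phase. The resulting bound is linear in $1/\epsilon$ and independent of the degrees.

Instances on which every improving sequence is exponentially long are known for Max-Cut [8], and for some constraint problems that are solvable in polynomial time [9], [10]. We borrow their idea of a chain of gadgets, each of which runs the next several times. The gadget itself is different, because our users can interact only by sharing a processor.

### B. Motivation and Contributions

A convergence time proportional to $N$ is a drawback in a large deployment. We ask whether it is caused by the game or by the update rule. Our results are the following.

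- *Fast allocation (main result)*: If normalized local costs are at most $C$, a randomized protocol with unrestricted messages finds an $\epsilon$-NE with high probability in $O(\min\{N,(C/\epsilon)\log^3N\})$ rounds (Theorem 2). On networks of polynomial growth, short messages suffice for a bound polynomial in $C/\epsilon$ and $\log N$.
- *Near-optimality*: The bound of Theorem 2 is within a factor $O(\log^3N)$ of the best possible worst-case bound (Theorem 3).
- *Limits of better responses*: From suitable initial profiles, the step bound of [1] is attained up to a constant factor under every order of updates. The number of steps can be exponential in $N$ (Theorem 4).
- *Exact efficiency loss*: We find the worst-case PoA for each delay weight ratio $\kappa$. It is at most $2+\sqrt\kappa/2$, whereas rescaling the equal-weight analysis of [3] gives $5\kappa/2$ (Theorem 1).

Section II describes the model, and Section III treats the game and its PoA. Section IV presents the protocol. Section V proves the lower bounds, and Section VI concludes.

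## II. System Model

### A. Hierarchical Computing Structure

There are $N\ge2$ users, an uncongested cloud, and fog nodes $s=1,\dots,S$ with speeds $f_s$. The *communication graph* links each user to the fog nodes it can use.

Protocols run in the synchronous LOCAL model [11]. In one *round*, each vertex computes and sends a message to each neighbor. Message size is unrestricted unless stated otherwise. A vertex initially knows its own data, a unique identifier, and the parameters $N$, $C$ and $\epsilon$. Participants follow the protocol, and the cloud does not relay messages.

### B. IoT Users and Computation Task Models

User $n$ has a workload of $p_n$ cycles and a delay weight $\lambda_n\in(0,1]$. Put $\tau_{n,s}=p_n/f_s$. We normalize the user's costs by dividing them by $\lambda_n$.

Other users do not affect local or cloud execution. We call the cheaper of these *option $0$* and denote its normalized cost by $h_{n,0}\le C$. For a linked fog node $s$, the constant $h_{n,s}>0$ collects the normalized transmission energy, transmission time and roundtrip delay. In a profile $\mathbf x=(x_1,\dots,x_N)$, the normalized cost of [1] is

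$$c_n(\mathbf x)=\begin{cases}h_{n,0},&x_n=0,\\[2pt] h_{n,s}+\sum_{m:\,x_m=s}\min\{\tau_{n,s},\tau_{m,s}\},&x_n=s\ne0.\end{cases}\tag{1}$$

The sum includes $m=n$. The quality of experience in [1] is a constant minus $\lambda_nc_n$.

All positive values of the constants $h$ are realizable in that model. It suffices to remove the cloud link, set the energy weights and roundtrip delays to zero, and choose the data rates and device speeds. Our examples are understood in this way, so option $0$ is local execution in all of them.

## III. Computation Offloading Game

### A. Game Formulation

**Definition 1 (Equilibrium).** *A better response is a unilateral change of option that lowers the user's cost. A profile is an $\epsilon$-NE if no user $n$ can unilaterally lower $\lambda_nc_n$ by more than $\epsilon$. An NE is a $0$-NE.*

Let $k_s(\xi)$ count the users at node $s$ with $\tau_{n,s}>\xi$. The sum in (1) equals $\int_0^{\tau_{n,s}}k_s(\xi)\,d\xi$. Define

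$$\Psi(\mathbf x)=\sum_nh_{n,x_n}+\sum_{s\ge1}\int_0^\infty\frac{k_s(\xi)(k_s(\xi)+1)}2\,d\xi .$$

The following lemma collects known facts [1], [2], [4], [5].

**Lemma 1.** *A unilateral move of user $n$ changes $\Psi$ and $c_n$ by the same amount. If each user is restricted to a nonempty set of options, $\Psi$ can be minimized in polynomial time.*

*Proof.* Adding $n$ to node $s$ raises $k_s$ by one on $[0,\tau_{n,s})$. The integral then grows by the new delay of $n$, which proves the first claim.

If the processing times at $s$ are $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$, its integral equals $\sum_rr\tau_{(r)}$. Match users to slots $(s,r)$ at cost $h_{n,s}+r\tau_{n,s}$, with a private slot for each permitted option $0$. The cheapest matching that induces $\mathbf x$ costs exactly $\Psi(\mathbf x)$. A minimum-cost matching therefore minimizes $\Psi$. ■

Suppose that initially $c_n\le h_{n,0}$ for every user. Since $0\le\Psi\le\sum_nc_n$, a sequence of responses that each gain more than $\epsilon$ has length at most

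$$\frac1\epsilon\sum_nh_{n,0}\le\frac{NC}{\epsilon}.\tag{2}$$

This is the argument of [1, Theorem 3].

### B. Price of Anarchy

The social cost is $\Phi=\sum_n\lambda_nc_n$. The PoA is the largest social cost of an NE divided by $\min\Phi$.

**Theorem 1.** *For $\kappa\ge1$, the supremum of the PoA over games with $\max_n\lambda_n/\min_n\lambda_n\le\kappa$ is $2+\theta$, where*

$$\theta=\max_{j\in\{1,2,\dots\}}\frac{\kappa j}{\kappa+j^2+j-1}.$$

We have $1/2\le\theta\le\sqrt\kappa/2$, and $j=\lceil\sqrt\kappa\rceil$ shows that $\theta=\sqrt\kappa/2-O(1)$. For the default weights $\lambda_n\in[0.5,1]$ in the experiments of [1], the value is $8/3$.

*Proof.* We use user-dependent multipliers, as in the primal-dual method of [12]. Rescale the weights to lie in $[1,\kappa]$. We first show that for integers $k,o\ge0$ and $\lambda\in[1,\kappa]$,

$$(\lambda+\theta)\,o(k+1)-\theta k^2\le(2+\theta)\lambda o^2.\tag{3}$$

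The case $o=0$ is trivial. For $o=1$, linearity reduces the claim to $\lambda=1$ and $\lambda=\kappa$. The left side minus the right side is then, respectively,

$$(k-1)(1-\theta k)\qquad\text{and}\qquad\kappa(k-1)-\theta(\kappa+k^2-k-1).$$

Both are nonpositive for $k\le1$. For $k\ge2$, use $\theta\ge1/2$ and the definition of $\theta$ with $j=k-1$.

Thus $\psi(r)=(\lambda+\theta)(r+1)-\theta r^2$ is at most $(2+\theta)\lambda$ at nonnegative integers. Between consecutive integers it exceeds its chord by at most $\theta/4$. For $o\ge2$, the left side of (3) divided by $o^2$ is at most $\psi(k/o)-\theta/2$. This proves (3).

Let $\mathbf x$ be an NE and $\mathbf y$ any profile. Multiplying the equilibrium inequalities by $\lambda_n+\theta$ and summing gives

$$\Phi(\mathbf x)\le\sum_n(\lambda_n+\theta)\,c_n(y_n,\mathbf x_{-n})-\theta\sum_nc_n(\mathbf x).$$

The constants $h$ contribute at most $(2+\theta)\sum_n\lambda_nh_{n,y_n}$ to the right side. For the delays, fix $s$ and $\xi$. Let $k$ and $o$ be the values of $k_s(\xi)$ under $\mathbf x$ and $\mathbf y$. Let $\lambda$ be the mean weight of those $o$ users, or $1$ if $o=0$. The integrand on the right side is at most the left side of (3), while the integrand of $\Phi(\mathbf y)$ is $\lambda o^2$. Hence $\Phi(\mathbf x)\le(2+\theta)\Phi(\mathbf y)$.

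For tightness we adapt the tree construction of [13]. Let $j$ attain $\theta$, and put $k=j+1$. The fog nodes form a tree with layers $0,\dots,2H$. A node in layer $i$ has $k_i$ children, where $k_i=k$ for $i\le H$, $k_i=1$ for $H<i<2H$, and $k_{2H}=0$.

Each edge is a user with unit workload, linked to its two endpoints. Its weight is $\kappa$ if the child lies in a layer at most $H$, and $1$ otherwise. Option $0$ is prohibitively expensive. All other constants $h$ share a value that tends to zero, and we omit it.

Choose the processing times $r_i$ of the layers so that $k_ir_i=(k_{i+1}+1)r_{i+1}$. It is then an NE for every user to choose its parent endpoint. Let $W_i$ be the total normalized cost in this NE of the users between layers $i$ and $i+1$. Then $W_{i+1}/W_i=k_{i+1}^2/(k_{i+1}+1)$. If every user chooses its child endpoint instead, these users pay $W_i/(k_{i+1}+1)$.

Scale so that $W_H=1$, put $D=k^2-k-1$, and let $H\to\infty$. Summing the geometric series, the ratio of the two social costs tends to

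$$\frac{\kappa(k+1)/D+2}{\kappa/D+1}=2+\theta .\qquad■$$

## IV. Near-Optimal Resource Allocation Mechanism

The mechanism works in phases. In each phase, the network splits into random clusters, and each cluster minimizes its part of the potential. Users also add a small surcharge to all options except their current one. Surcharges are never removed. They serve only as bookkeeping, and nobody pays them.

For $1\le C/\epsilon\le N$, set

$$T=\Big\lceil\log_2\frac{4N^2C}{\epsilon}\Big\rceil,\quad\eta=\frac{\epsilon}{2T},\quad\beta=\frac{\eta}{8C},\quad B=\Big\lceil\frac{\ln(2TN^2)}{\beta}\Big\rceil .$$

---

**Algorithm 1:** Clustered Allocation with Surcharges.

**Initialization:** $x_n^0\leftarrow0$ for every user.

**For** $i=1,\dots,T$:

1. Each user $n$ adds $\eta$ to its working copy of $h_{n,s}$ for every option $s\ne x_n^{i-1}$. Let $\Psi_i$ be the potential with the resulting constants.
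2. Each user $m$ draws an independent exponential variable $\delta_m$ of rate $\beta$ and caps it at $B$. Every vertex $v$ joins the cluster of the *center* $m$ that maximizes $\delta_m-\operatorname{dist}(m,v)$. Identifiers break ties.
3. A user is *cut* if one of its fog nodes lies outside its own cluster. A cut user $n$ may choose only $x_n^{i-1}$ or $0$. Other users keep all their options.
4. The centers compute a profile $\mathbf x^i$ that minimizes $\Psi_i$ under these restrictions.

**Output:** $\mathbf x^T$.

---

**Theorem 2.** *Suppose that $h_{n,0}\le C$ for all $n$, and let $0<\epsilon\le C$. On every communication graph, a pure $\epsilon$-NE can be computed with probability at least $1-1/N$ in*

$$O\big(\min\{N,\ (C/\epsilon)\log^3N\}\big)$$

*rounds of the LOCAL model, with polynomial-time computation at each vertex.*

*Proof.* Each component has diameter at most $2N$. In $O(N)$ rounds its vertices can learn the whole component and compute the same exact NE by Lemma 1. It remains to analyze Algorithm 1 for $C/\epsilon\le N$.

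*Implementation.* Every vertex with a link is within distance $B+1$ of its center. Forwarding the best offer for $B+1$ rounds therefore constructs the clusters, each with a spanning tree of depth at most $B+1$.

After step 3, the fog nodes permitted to any one user lie in a single cluster. Assign the user to that cluster. A user with no permitted fog node stays at $0$. The restricted minimization now separates over the clusters. Each center collects its subproblem, solves it by Lemma 1, and returns the answer. The total number of rounds is $O(TB)=O((C/\epsilon)\log^3N)$.

The probability that some draw exceeds $B$ is at most $TNe^{-\beta B}\le1/(2N)$. We may thus analyze uncapped draws and add $1/(2N)$ to the failure probability.

*Probability of being cut.* This step follows [7]. Fix a user $n$, and put $V_m=\delta_m-\operatorname{dist}(m,n)$ for the users $m$ in its component. At a neighbor of $n$, each of these values changes by at most one. So $n$ is not cut if some $V_m$ exceeds all the others by more than $2$.

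For every real $a$, we have $\Pr(\delta_m>a+2)\ge e^{-2\beta}\Pr(\delta_m>a)$. Conditioning on the other draws, $V_m$ leads by more than $2$ with at least $e^{-2\beta}$ times the probability that it leads. Summing over $m$ gives

$$\Pr(n\text{ is cut})\le1-e^{-2\beta}\le2\beta.\tag{4}$$

*Contraction.* Let $\Psi_0=\Psi$, and define the gap

$$\Gamma_i=\Psi_i(\mathbf x^i)-\min\Psi_i,$$

where the minimum is over all profiles. Then $\Gamma_0\le NC$.

Condition on the first $i-1$ phases, which determine $\Psi_i$. Fix a minimizer $\mathbf y$ of $\Psi_i$, and let $\mathcal D=\{n:y_n\ne x_n^{i-1}\}$. By step 1,

$$\Psi_{i-1}(\mathbf y)+\eta|\mathcal D|=\Psi_i(\mathbf y)\le\Psi_i(\mathbf x^{i-1})=\Psi_{i-1}(\mathbf x^{i-1}).$$

Consequently,

$$|\mathcal D|\le\Gamma_{i-1}/\eta.\tag{5}$$

Now draw the clusters, and modify $\mathbf y$ by sending each cut user in $\mathcal D$ to option $0$. The new profile obeys step 3, because cut users outside $\mathcal D$ already have their previous option. Costs are nonnegative, so by Lemma 1 each modification raises $\Psi_i$ by at most $C+T\eta\le2C$. Since $\mathbf x^i$ is optimal under the restrictions,

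$$\Gamma_i\le2C\,\big|\{n\in\mathcal D:n\text{ is cut}\}\big|.$$

The set $\mathcal D$ was fixed before the draws. By (4) and (5), the conditional expectation of $\Gamma_i$ is at most $4C\beta\,\Gamma_{i-1}/\eta=\Gamma_{i-1}/2$.

*Equilibrium.* It follows that $\mathbb E\,\Gamma_T\le NC2^{-T}\le\epsilon/(4N)$. By Markov's inequality, $\Gamma_T\le\epsilon/2$ except with probability $1/(2N)$.

In that event, Lemma 1 shows that no user can lower its surcharged cost by more than $\epsilon/2$. Every accumulated surcharge lies in $[0,T\eta]=[0,\epsilon/2]$. Hence no user can lower its true normalized cost by more than $\epsilon$. Since $\lambda_n\le1$, the output is an $\epsilon$-NE. ■

Long messages are used only to move subproblems and their solutions within clusters.

**Corollary 1.** *Let $1\le C/\epsilon\le N$. Suppose that every ball of radius $r\ge1$ contains $O(r^d)$ links, for a fixed $d\ge1$. Then Algorithm 1 runs in $O((C/\epsilon)^d\log^{2d+1}N)$ rounds with $O(1)$ numbers per message.*

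*Proof.* An offer consists of one value and one identifier. A subproblem and its solution consist of $O(B^d)$ numbers. These can be pipelined along the cluster tree in $O(B^d)$ rounds in each of the $T$ phases. ■

## V. Performance Limits

### A. Arbitrary Protocols

**Theorem 3.** *Let $C/\epsilon\ge27$. A LOCAL protocol that finds an $\epsilon$-NE with probability greater than $1/2$ in every $N$-user game with $h_{n,0}\le C$ needs $\Omega(\min\{N,C/\epsilon\})$ rounds.*

*Proof.* Let $H=\min\{N,\lfloor C/(9\epsilon)\rfloor-1\}$. All workloads and weights are $1$. User $n\le H$ is linked to nodes $n$ and $n+1$, and the other users are isolated. Node $s$ has processing time $r_s=3\epsilon(H+2-s)$. Set $h_{n,s}=2r_1-3r_s/2$ and $h_{n,0}=C\ge3r_1$.

A user at $s$ pays $2r_1-r_s/2$ when alone and $2r_1+r_s/2$ otherwise. Option $0$ is worse than either value by more than $\epsilon$. Moreover, $(r_n-r_{n+1})/2>\epsilon$. In an $\epsilon$-NE, user $n$ therefore chooses node $n$ exactly when no other user occupies it. By induction, every user $n\le H$ chooses node $n$.

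Now raise $h_{1,1}$ by $r_1$. User $1$ must choose node $2$, and by induction every user $n\le H$ must choose node $n+1$. With fewer than $2H-2$ rounds, the output of user $H$ has the same distribution in both games. The protocol then fails on one of them with probability at least $1/2$. ■

### B. Better Response Adaptation

One might hope to improve (2) by choosing carefully which user responds. The next theorem rules this out for general initial profiles.

**Theorem 4.** *For every integer $k\ge0$ and every $\epsilon>0$, there are a game with $13k+2$ users of weight $1$ and an initial profile with $c_n\le h_{n,0}$ such that every better response sequence ending in an $\epsilon$-NE has length exactly*

$$\frac{19\cdot3^k-15}{2}\ \ge\ \frac{10^{-5}}{\epsilon}\sum_nh_{n,0}.$$

*Each user is linked to two fog nodes, and each node to at most four users.*

*Proof.* We first build a game in which every better response gains at least $1/2$, and rescale it at the end. The letters in this proof are local to it.

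*Construction.* Each user has a *minus node* and a *plus node*. Its name also denotes its position, $-1$ or $+1$. All users start at $-1$.

There are levels $0,\dots,k$. Put $e_i=45\cdot3^i-35$. Within a level $i\ge1$, write $e=e_{i-1}$ and $Q=e+10\ge20$, so that $e_i=3Q+40$. This level has nodes

$$R_i,\ G_i,\ H_i,\ D_i,\ M_i,\ K_i,\ L_i,\ E_i$$

with respective speeds $10,\ 2,\ 4,\ 7/2,\ 5,\ Q,\ 5,\ 8/5$. Its users are listed in Table I, where $a'$ and $t'$ are the users $a$ and $t$ of level $i-1$.

**Table I.** Users of level $i\ge1$.

| User | Minus | Plus | Workload | Field $F$ |
|---|---|---|---|---|
| $a$ | $R_{i+1}$ | $R_i$ | $10e_i$ | $e_i\rho+e_iw-Qx+ea'$ |
| $w$ | $R_i$ | $G_i$ | $10e_i$ | $e_ia+Qx-ea'-4t'+Qu+(2Q+40)y$ |
| $y$ | $G_i$ | $H_i$ | $4Q+80$ | $(2Q+40)w+4t'-Qu+7b+(Q+20)v-5j$ |
| $b$ | $H_i$ | $D_i$ | $28$ | $7(y-v)+5j+8g$ |
| $g$ | $D_i$ | $M_i$ | $35$ | $8b+7(m-v+x)$ |
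| $m$ | $M_i$ | $K_i$ | $5Q$ | $7g+Q(v-x)-2u+l+5z$ |
| $v$ | $H_i$ | $M_i$ | $10Q$ | $(Q+20)y+5j-7b-7g+Qm+2Qx$ |
| $x$ | $M_i$ | $R_i$ | $10Q$ | $7g+2Qv-Qm+Q(w-a)+ea'$ |
| $j$ | $L_i$ | $H_i$ | $20$ | $5(b+v-y)+4l$ |
| $l$ | $K_i$ | $L_i$ | $Q$ | $4j+m+u-z$ |
| $u$ | $G_i$ | $K_i$ | $2Q$ | $4t'+Q(w-y)-2m+l+2z$ |
| $z$ | $K_i$ | $E_i$ | $5Q$ | $5m+2u-l+5t$ |
| $t$ | $E_i$ | $G_{i+1}$ | $8$ | $5z+4\omega$ |

Level $0$ has two users. User $a$ has minus node $R_1$, plus node $E_0$ and workload $100$. User $t$ has minus node $E_0$, plus node $G_1$ and workload $8$. The nodes $E_0$, $R_{k+1}$ and $G_{k+1}$ have speeds $8/5$, $10$ and $2$.

For a user $n$ of level $i$, set $h_{n,0}=40e_i$ and

$$h_{n,s}=20e_i-\tau_{n,s}-\frac12\sum_{n'\ne n\text{ linked to }s}\min\{\tau_{n,s},\tau_{n',s}\}.$$

Finally, add $e_k/2$ to the constant of the level-$k$ user $a$ at $R_{k+1}$. We have $\tau_{n,s}\le7e_i$, and each sum has at most three terms. So the constants are positive and all fog costs are at most $31e_i$. Option $0$ is never a better response.

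*Fields.* Define a user's *field* as twice the difference between its cost at its minus node and its cost at its plus node. By the choice of $h$, another user $n'$ linked to a common node $s$ contributes its position times $\pm\min\{\tau_{n,s},\tau_{n',s}\}$. The sign is positive exactly when $s$ is the plus node of one of the two users and the minus node of the other.

This gives the last column of Table I. There, $\rho=a-w+x$ and $\omega=u-w+y$ are evaluated in level $i+1$. For level $k$ they are $\rho=1$ and $\omega=0$. In level $0$, the fields are $F_a=10\rho+5t$ and $F_t=5a+4\omega$. All fields are integers.

*Passes.* A *positive pass* of level $i$ is a partially ordered set of moves that takes all users of levels at most $i$ from $-1$ to $+1$. A *negative pass* is the same with all signs reversed.

In level $0$, user $a$ moves and then $t$ moves. In level $i\ge1$, a positive pass contains three passes $P_1,P_2,P_3$ of level $i-1$, which are positive, negative and positive. It also contains three moves $u_1,u_2,u_3$ of $u$ and one move of each other user. The order is generated by

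$$\begin{gathered}a\prec P_1\prec u_1\prec w\prec P_2\prec u_2\prec m\prec v\prec x\prec P_3\prec u_3\prec z\prec t,\\ w\prec y\prec u_2,\qquad y\prec b\prec g\prec m,\qquad v\prec j\prec l\prec u_3 .\end{gathered}$$

Suppose that a downward-closed subset of the positive pass of level $k$ has been performed. Call a move *available* if it is minimal among the remaining moves.

**Claim.** *A user's field has the sign opposite to its position if the user has an available move, and the same sign otherwise.*

The value $\rho$ seen by a level changes exactly when its next pass becomes available, which happens only after its previous pass has ended. The fields are odd in the positions together with $\rho$ and $\omega$. For each level we may therefore assume that $\rho=1$ and that its positive pass is about to start, in progress, or complete. The wait before a level's first pass is the mirror image of the last case.

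In every level, $w\ne y$ implies $u=w$. Thus $|\omega|\le1$, and the claim follows for level $0$. For a level $i\ge1$, we check each user.

- **User $a$.** If $w=-1$, then $x=-1$ and $F_a\ge Q-e>0$. Otherwise $F_a\ge2e_i-Q-e>0$.
- **User $w$.** If $a=-1$, then $x=y=u=-1$ and $F_w<0$. If $a=1$ and $y=-1$, then $F_w=Qu-ea'-4t'$. This has the sign of $u$, which here is positive exactly after $u_1$. If $y=1$, then $F_w\ge e_i+36-e>0$.
- **Users $y,l,t$.** The first term dominates, so their fields have the signs of $w,j,z$, respectively.
- **User $b$.** If $y\ne v$, the term $14y$ dominates. Otherwise $g=y$ and $8g$ dominates. In both cases $F_b$ has the sign of $y$.
- **User $g$.** The order $m\prec v\prec x$ gives $|m-v+x|=1$, so $F_g$ has the sign of $b$.
- **User $m$.** If $v\ne x$, then $m=v=1$ and $F_m\ge2Q-15>0$. Now let $v=x$. If $g=-1$, then $l=z=-1$ and $F_m<0$. If $g=1$ and $l=-1$, then $F_m=1-2u$, which is positive exactly after $u_2$. If $l=1$, then $m=1$ and $F_m\ge1$.
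- **User $v$.** If $m=-1$, then $x=-1$ and $F_v\le39-2Q<0$. Otherwise $y=b=g=1$ and $F_v\ge1$.
- **User $x$.** If $v=-1$, then $w\le a$ gives $F_x\le7-Q+e<0$. Otherwise $a=w=g=m=1$ and $F_x\ge7+Q-e>0$.
- **User $j$.** The order $y\prec b\prec v$ shows that $b+v-y$ has the sign of $v$. Hence so does $F_j$.
- **User $u$.** We have $t'\ne u$ exactly when some $P_r$ is complete and $u_r$ has not been performed. That move is available unless $(w,y)=(1,-1)$ or $(m,l)=(1,-1)$. Whenever $(w,y)=(1,-1)$, we have $u=1$ and $F_u\ge2Q-9>0$. Whenever $(m,l)=(1,-1)$, we have $u=-1$ and $F_u=4t'-5<0$. Otherwise $F_u=4t'+2z-m$ has the sign of $t'$.
- **User $z$.** If $m=-1$, then $t=-1$ and $F_z<0$. If $m=1$ and $t=-1$, then $F_z=2u-l$, which is positive exactly after $u_3$. If $t=1$, then $F_z=11$.

This proves the claim.

*Counting.* By induction along any better response sequence, the better responses are exactly the available moves. Each gains at least $1/2$, and one exists until the pass of level $k$ is complete. The length $\mu_i$ of a pass satisfies $\mu_0=2$ and $\mu_i=3\mu_{i-1}+15$. Hence $\mu_k=(19\cdot3^k-15)/2\ge2\cdot3^k$.

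Multiply all constants and processing times by $4\epsilon$. Every available move now gains at least $2\epsilon$, so no earlier profile is an $\epsilon$-NE. Also,

$$\sum_nh_{n,0}\le4\epsilon\cdot13\cdot40\sum_{i=0}^k45\cdot3^i\le140400\,\epsilon\,3^k,$$

which gives the stated inequality. ■

**Corollary 2.** *Consider games with unit weights and average local cost at most $1$, started from profiles with $c_n\le h_{n,0}$. Let $\epsilon$ be sufficiently small, and let $N$ be at least a sufficiently large constant times $\log(1/\epsilon)$. In the worst case, the shortest better response sequence to an $\epsilon$-NE has length $\Theta(N/\epsilon)$.*

*Proof.* The upper bound is (2). For the lower bound, take the largest $k$ with $140400\,\epsilon\,3^k\le13k+2$. Then $k=O(\log(1/\epsilon))$ and $3^k=\Omega((13k+2)/\epsilon)$. Use $\lfloor N/(13k+2)\rfloor$ disjoint copies of the game in Theorem 4, together with isolated users of local cost $1$. ■

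## VI. Conclusion

With synchronous rounds, randomization and unrestricted messages, the time to find an $\epsilon$-NE of the fog-cloud offloading game is $\min\{N,C/\epsilon\}$, up to a factor $O(\log^3N)$. In contrast, no order of updates improves the worst-case step bound for better responses by more than a constant factor. We also determined the exact worst-case PoA for unequal delay weights.

We leave open the optimal power of $\log N$, and whether the bound of Theorem 2 can be achieved with short messages on arbitrary networks.
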